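# Optimal width of simultaneous confidence bands for geometrically mixing additive autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the narrowest uniformly valid confidence band for a twice differentiable component of an additive autoregression of order $d$. The series takes values in $[0,1]$ and is strongly mixing at a given geometric rate, and the errors are centered only given the $d$ lags. We work near any continuous positive density of $d+1$ consecutive observations that fits the model and whose Markov chain mixes faster than the given rate. The optimal half-width then has order $(\log^2 n/n)^{2/5}$, which exceeds that of the spline-backfitted spline band. Its constant is located within a factor $\{(2d+1)/(d+1)\}^{2/5}$, and neither end of this range can be improved. The upper end is exact at product densities. For $d=1$, it is exact if and only if the density is time reversible at a point of least information. The upper bounds are achieved by a spline estimator tuned to the class.

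*AMS subject classifications:* primary 62G08, 62G15; secondary 62C20, 62M10

*Keywords:* B spline; Confidence band; Minimax lower bound; Mixing; Time reversibility

## 1. Introduction

Additive models allow the effect of each lag of a time series to be estimated at a univariate rate, and a simultaneous band is the usual way to judge the shape of such an effect. We consider a strictly stationary series with
$$Y_t=c+\sum_{\beta=1}^d m_\beta(Y_{t-\beta})+\varepsilon_t,\qquad E(\varepsilon_t|\mathbf X_t)=0,\qquad Em_\beta(Y_t)=0, \tag{1}$$
where $\mathbf X_t=(Y_{t-d},\dots,Y_{t-1})$. One observes the windows $\mathbf Z_t=(\mathbf X_t,Y_t)$, $1\le t\le n$, and wants a band for one component $m_\gamma$.

Two-step estimators that behave as if the other components were known go back to Linton [13], and were developed for time series by Wang and Yang [17]. For independent data, optimality theory is given in [8,6] and simultaneous bands in the recent work of Kim and Choi [10]. Song and Yang [15] proposed the spline-backfitted spline (SBS) estimator with a band of width $n^{-2/5}(\log n)^{1/2}$. Their only restriction on long range dependence is geometric strong mixing. In particular, the series need not be Markov.

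For independent data the optimal order in the sup norm is $(\log n/n)^{2/5}$. Exact constants are due to Korostelev [11] and Donoho [2], see [5] for random design. The same order is reached for time series if the errors are martingale differences, see Chen and Christensen [1], or if pairs of distant observations have bounded joint densities, see Hansen [7]. Neither condition is imposed in [15]. Mixing alone is known to preserve the order of the *integrated* variance, see Viennet [16] and Rio [14]. One might therefore expect that the SBS band could be narrowed and made uniformly valid.

We show that a uniformly valid band must instead be wider. For series in $[0,1]$, in the local setting of Section 2, the optimal half-width has order $(\log^2n/n)^{2/5}$. Asymptotically it corresponds to an independent sample of size
$$20\,q\lambda_0\,n/\log n,\qquad d+1\le q\le 2d+1,$$
where $\lambda_0$ is the exponent of the mixing bound. The value $q=d+1$ is exact near white noise, and $q=2d+1$ is approached near noisy rotations. For $d=1$, time reversibility decides whether $q=2$. We know of no earlier lower bound of this kind for autoregression.

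Chains that stand still for long periods at rare states are a classical source of counterexamples under mixing, see Doukhan, Massart and Rio [3]. An autoregression whose windows have a density cannot stand still. Our least favorable series run repeatedly around short cycles, and $q$ reflects the length of these cycles. The decomposition of a stationary flow into cycles is borrowed from Markov chain theory [9]. The choice of kernel and the reduction to recovering signs follow [11,2].

Section 2 defines the estimator and states the theorems. Section 3 decomposes the estimation error and the window density. Section 4 gives the examples that determine the constants. Technical proofs are collected in the Appendix.

## 2. The estimator and the optimal width

Write points of $[0,1]^{d+1}$ as $\mathbf y=(y_0,\dots,y_d)=(\mathbf z,y_d)$. A function $F$ on this cube is *balanced* if $\int F(\mathbf z,y)dy=\int F(y,\mathbf z)dy$. A positive balanced probability density $\pi$ is the window density of a stationary Markov chain of order $d$. Let $P_\pi$ be the transition kernel of $\mathbf X_t$ in that chain, and $f(\mathbf z)=\int\pi(\mathbf z,y)dy$. Let $m(\mathbf z)$ and $\sigma^2(\mathbf z)$ be the conditional mean and variance of $y_d$, and put $e(\mathbf y)=y_d-m(\mathbf z)$.

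Fix $L,K_0,\lambda_0>0$ and a reference density $\pi$. We use the following assumptions.

(A1) *The probability density $\pi$ is balanced, continuous and strictly positive on $[0,1]^{d+1}$.*

(A2) *Its regression function is $m(\mathbf z)=c+\sum_\beta m_\beta(y_{d-\beta})$, with $m_\beta\in C^{(2)}[0,1]$ and $\|m_\beta''\|_\infty\le L$.*

(A3) *For some $\lambda>\lambda_0$ and all $k\ge0$, $\sup_{\mathbf z}\|P_\pi^k(\mathbf z,\cdot)-f\|\le K_0e^{-\lambda k}$, where $\|\xi\|$ is the total mass of $|\xi|$.*

Let $\mathcal P(\eta)$ consist of all stationary series whose window density $\tilde\pi$ satisfies (A1), (A2) and $\|\tilde\pi-\pi\|_\infty\le\eta$, and for which
$$\alpha(k)=\sup_{A\in\sigma(Y_t,t\le0),\,A'\in\sigma(Y_t,t\ge k)}|P(A\cap A')-P(A)P(A')|\le K_0e^{-\lambda_0k},\quad k\ge1. \tag{2}$$
Quantities belonging to $\tilde\pi$ carry a tilde.

**Remark 1.** Every member of $\mathcal P(\eta)$ satisfies Assumptions (A1)–(A4) of [15]. Our (A3) asks the Markov chain of $\pi$ to obey (2) with room to spare, and it forces $K_0\ge2$. By Doeblin's theorem it follows from (A1) when $\lambda_0$ is small and $K_0$ is large. For a product density it holds whenever $K_0>2e^{\lambda_0(d-1)}$.

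Let $\varphi$ minimize $\int\varphi^2$ among functions on $R$ with $\varphi(0)=1$ and a 1-Lipschitz derivative. It is known [4,12] that $\varphi$ is even, vanishes outside an interval $[-R_0,R_0]$, and has $|\varphi''|=1$ almost everywhere inside it. Put $B=\int\varphi^2\approx1.528$, $B_1=\int\varphi$, and
$$w_n(v)=L^{1/5}\left(\frac{v\log^2n}{50\,\lambda_0B\,n}\right)^{2/5},\qquad h=\{w_n(v)/L\}^{1/2}. \tag{3}$$

Let $N=\lceil n^{1/5}\rceil$, with knots $t_J=J/N$, $0\le J\le N$. Divide $[0,1]$ also into bins $\mathcal B_j$ of length $H=N^{-2}$. The estimator uses the weight $\omega=\sigma^{-2}$ and has three steps.

1. Fit an additive linear spline on the knots by least squares. Write it as $\hat m=\hat m_\gamma+\hat m_{-\gamma}$, where $\sum_t\hat m_\gamma(Y_{t-\gamma})=0$ and $\hat m_{-\gamma}$ does not involve lag $\gamma$.
2. Let $\bar m$ be the constant spline whose value on $\mathcal B_j$ is the mean of $Y_t-\hat m_{-\gamma}(\mathbf X_t)$ over $\{t:Y_{t-\gamma}\in\mathcal B_j\}$, with weights $\omega(\mathbf X_t)$. An empty bin gets the value zero.
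3. Let $\hat m^*_\gamma$ be the linear spline with $\hat m_\gamma^*(t_J)=\int D_J\bar m$. At an *interior* knot $t_J\in[R_0h,1-R_0h]$, take $D_J(x)=\varphi\{(x-t_J)/h\}/(B_1h)$. At any other knot, take $D_J(x)=N(4-6N|x-t_J|)$ on one knot interval adjacent to $t_J$, and zero elsewhere.

For an estimator $\check m$, consider the worst case coverage
$$\inf_{P\in\mathcal P(\eta)}P\Big\{\sup_{x\in[0,1]}|\check m(x)-\tilde m_\gamma(x)|\le w_n(v)\Big\}. \tag{4}$$
We call $v>0$ *attained* if (4) tends to one for $\check m=\hat m_\gamma^*$ and some $\eta>0$. We call it *excluded* if (4) tends to zero for every sequence of estimators and every $\eta>0$. Define
$$I(x)=\int_{\{y_{d-\gamma}=x\}}f/\sigma^2,\qquad V=\max_{x\in[0,1]}1/I(x),$$
where the integral is over the other $d-1$ coordinates of $\mathbf z$.

**Theorem 1.** *Under Assumptions* (A1)–(A3), *every $v>V/(d+1)$ is attained, and every $v<V/(2d+1)$ is excluded.*

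Neither denominator can be improved in general.

**Theorem 2.** (i) *Under Assumptions* (A1)–(A3), *if $\pi(\mathbf y)=\prod_i\pi_1(y_i)$, then every $v<V/(d+1)$ is excluded.*

(ii) *Given $d$ and $\gamma$, there are $L,K_0,\lambda_0$ such that for each $\delta>0$, the value $(1+\delta)V/(2d+1)$ is attained at some $\pi$ satisfying* (A1)–(A3).

For $d=1$ the position within this range is tied to the direction of time. Put
$$r(x,y)=\min\Big\{1,\frac{\pi(y,x)}{\pi(x,y)}\Big\},\qquad \Theta(r)=\frac1B\sup\Big\{\int\varphi^2\chi:\ 0\le\chi\le1,\ \int\chi\le2R_0r\Big\}.$$
The function $\Theta$ is Lipschitz, with $\Theta(0)=0$ and $\Theta(1)=1$. Since $\varphi\ne0$ almost everywhere on its support, $r\le\Theta(r)<1$ for $r<1$. Define
$$v_-=\max_x\int\frac{e^2(x,y)\pi(x,y)}{f^2(x)}\,\frac{2+r(x,y)}6\,dy, \tag{5}$$
and define $v_+$ in the same way with $\Theta(r)$ in place of $r$. Then $V/3\le v_-\le v_+\le V/2$.

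**Theorem 3.** *Let $d=1$. Under Assumptions* (A1)–(A3), *every $v>v_+$ is attained and every $v<v_-$ is excluded. Consequently, all $v<V/2$ are excluded if and only if $\pi(x,\cdot)=\pi(\cdot,x)$ at some maximizer $x$ of $\sigma^2/f$.*

**Remark 2.** If its variance factor is kept bounded, the SBS band has half-width $O\{n^{-2/5}(\log n)^{1/2}\}=o\{w_n(v)\}$. Under (A1)–(A3), its worst case coverage over every $\mathcal P(\eta)$ therefore tends to zero. The lower bounds also hold for an oracle who knows the other components up to additive constants. The least favorable series depend on $n$, so coverage for one fixed series, the subject of [15], is not addressed.

**Remark 3.** The estimator uses $L$, $\lambda_0$, $v$ and the weight, and no adaptation is claimed. Where the bounds above differ, we do not determine the exact threshold.

## 3. Decomposition

### 3.1. The estimation error

Let $\mathcal C$ be any class of series obeying (2) whose window densities satisfy (A1), (A2) and lie between two fixed positive constants. The class $\mathcal P(\eta)$ qualifies when $\eta<\min\pi$. In Propositions 1 and 2, $\omega$ may be any continuous positive function, and all orders of magnitude are uniform over $\mathcal C$.

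Let $\bar D_J$ be the average of $D_J$ on each bin, and let $p_j=E\omega(\mathbf X_t)1(Y_{t-\gamma}\in\mathcal B_j)$. Define the bounded score
$$\tilde s(\mathbf Z_t)=\omega(\mathbf X_t)\varepsilon_tH/p_j\quad\text{when }Y_{t-\gamma}\in\mathcal B_j.$$

**Proposition 1.** *Uniformly in $0\le J\le N$,*
$$\hat m^*_\gamma(t_J)=\int D_J\tilde m_\gamma+\frac1n\sum_{t=1}^n\bar D_J(Y_{t-\gamma})\tilde s(\mathbf Z_t)+O_p(n^{-2/5}).$$

For an interior knot, let $A_J$ be the union of the bins that meet the support of $D_J$. Put $k_J=B_1h\bar D_J$ and
$$\xi_{J,t}=k_J(Y_t)\tilde s(\mathbf Z_{t+\gamma}),\qquad G_{J,t}=\min\{i\ge d+1:Y_{t+i}\in A_J\}\wedge(2d+1).$$
The width is governed by the squared score divided by this return time.

**Proposition 2.** *Let $0<v'<v$. Suppose that $E(\xi_{J,0}^2/G_{J,0})\le v'Bh$ for all interior knots, all members of $\mathcal C$ and all large $n$. Then $P\{\|\hat m^*_\gamma-\tilde m_\gamma\|_\infty\le w_n(v)\}\to1$ uniformly over $\mathcal C$.*

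**Proof of the upper bounds in Theorems 1 and 3.** On $\mathcal P(\eta)$, the score $\tilde s$ is uniformly within $O(\eta)+o(1)$ of the continuous function $s=e/\{\sigma^2I(y_{d-\gamma})\}$. Also $k_J(x)=\varphi\{(x-t_J)/h\}+o(1)$ uniformly, and $|A_J|=\{2R_0+o(1)\}h$. Hence
$$E\xi_{J,0}^2=Bh\{1/I(t_J)+O(\eta)+o(1)\}. \tag{6}$$
Since $G_{J,0}\ge d+1$, Proposition 2 gives the upper bound in Theorem 1.

For $d=1$ one has $s=e/f$ and $1/G_{J,0}=1/3+1(Y_2\in A_J)/6$. Let $\pi_J(x,y)$ be the density of $(Y_0,Y_1)$ on the event $\{Y_2\in A_J\}$. Then
$$\pi_J(x,y)\le\tilde\pi(x,y),\qquad\int\pi_J(x,y)dx=\int_{A_J}\tilde\pi(y,x)dx.$$
Thus for $x\in A_J$ one can write $\pi_J(x,y)=\{1+O(\eta)+o(1)\}\pi(t_J,y)\chi_y(x)$, where $0\le\chi_y\le1$ and $\int_{A_J}\chi_y\le|A_J|r(t_J,y)$. By the definition of $\Theta$,
$$\int k_J^2\chi_y\le Bh[\Theta\{r(t_J,y)\}+o(1)].$$
Integrating over $y$ gives $E(\xi_{J,0}^2/G_{J,0})\le Bh\{v_++O(\eta)+o(1)\}$, and Proposition 2 applies. □

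**Remark 4.** A valid band does not require a reference density. Suppose that throughout $\mathcal C$ the conditional variance is at most $C_\sigma^2$ and the density of $Y_t$ is at least $c_f$. With $\omega\equiv1$ one has $E\xi_{J,0}^2\le C_\sigma^2c_f^{-1}\int k_J^2$. Hence any $v>C_\sigma^2/\{(d+1)c_f\}$ gives uniform coverage over $\mathcal C$.

### 3.2. The window density

A *cycle* of period $p\ge d+1$ is a word $\mathbf c=(c_0,\dots,c_{p-1})\in[0,1]^p$, with indices read modulo $p$. For a function $F$ of cycles, let $M_jF$ be its marginal on $(c_{-j},\dots,c_{d-j})$. This window contains $c_0$, in position $j$, exactly when $0\le j\le d$. The *flow*
$$\Phi F=\sum_{j=0}^{p-1}M_jF$$
is balanced, because the first $d$ letters of window $j$ are the last $d$ letters of window $j+1$. When several periods occur, $M_j$ (for $j\le d$) and $\Phi$ include a sum over periods.

A *cycle system* for $\pi$ is a pair of continuous functions $\nu\ge0$ and $\tau$, defined on cycles of finitely many periods, such that
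$$M_j\nu=\pi,\quad0\le j\le d, \tag{7}$$
$$\int e(\mathbf z,y)M_j(\tau\nu)(\mathbf z,y)dy=f(\mathbf z)1(j=d-\gamma),\quad0\le j<d. \tag{8}$$
By (7), the cycles reproduce every window through $c_0$. By (8), tilting them by $\tau$ moves only the $\gamma$th component, to first order. The *information* of the system is
$$\mathcal J(x)=\sum_pp\int(\tau^2\nu)(x,c_1,\dots,c_{p-1})\,dc_1\cdots dc_{p-1}.$$

**Proposition 3.** *Let $\pi$ satisfy* (A1)–(A3), *and fix $v>0$, $0<\delta<1$ and $x_0\in(0,1)$. Suppose that arbitrarily close to $\pi$ in the sup norm there are densities $\pi^\circ$ such that:*

- *$\pi^\circ$ satisfies* (A1) *and* (A2);
- *its component $m^\circ_\gamma$ is linear near $x_0$;*
- *it has a cycle system with $v\mathcal J(x_0)\le1-\delta$.*

*Then $v$ is excluded.*

The first two conditions can always be arranged. Multiply $m_\gamma''$ by a continuous $[0,1]$-valued cutoff that vanishes near $x_0$ and equals one outside a short interval. Integrate twice, keeping the value and slope at zero, and apply Lemma A.4. In the examples below, $\mathcal J(x)$ is continuous in $x$ and in $\pi$. It therefore suffices to compute it at $\pi$, and every $v<\max_x1/\mathcal J(x)$ is excluded.

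## 4. Examples

**Cycles of period $2d+1$.** Let $\nu(\mathbf c)$ be the density of $(Y_{-d},\dots,Y_d)$ at $(c_{-d},\dots,c_d)$ under the Markov chain of $\pi$. Let $\tau$ be the corresponding value of $\varepsilon_\gamma/\sigma^2(\mathbf X_\gamma)$. Stationarity gives (7). With $k=d-j$, the left side of (8) is
$$f(\mathbf z)E\{\varepsilon_k\varepsilon_\gamma/\sigma^2(\mathbf X_\gamma)\mid\mathbf X_k=\mathbf z\}.$$
The errors of the Markov chain are martingale differences, so this equals $f(\mathbf z)1(k=\gamma)$. Finally $\mathcal J=(2d+1)I$. This completes the proof of Theorem 1.

**White noise.** For a product density $m$ is constant, so one may take $\pi^\circ=\pi$. Use period $d+1$, with $\nu=\pi$ and $\tau=(c_\gamma-m)/\sigma^2$. Each window is a rotation of the cycle, and the letters are independent, which gives (7) and (8). Here $\mathcal J=(d+1)I$, proving Theorem 2(i).

**Order one.** Fix $0<a<1$ and put $\kappa(x,y)=a\min\{\pi(x,y),\pi(y,x)\}$. Use periods two and three, with
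$$\nu(x,y)=\kappa(x,y),\qquad\nu(x,y,z)=\frac{\{\pi(x,y)-\kappa(x,y)\}\{\pi(z,x)-\kappa(x,z)\}}{f(x)-\int\kappa(x,u)du}.$$
Each factor of the numerator integrates to the denominator, so (7) holds. Let $Q(x)=\int e^2(\pi/3+\kappa/6)dy$, and take $\tau=e(x,y)f(x)/\{pQ(x)\}$ on period $p$. Then (8) holds and $\mathcal J=f^2/Q$. Letting $a\uparrow1$ shows that every $v<v_-$ is excluded.

If $\pi(x,\cdot)=\pi(\cdot,x)$ at a maximizer of $\sigma^2/f$, then $v_-=V/2$. Suppose there is no such maximizer. The two sections have the same integral, so at each maximizer $r(x,\cdot)<1$ on a nonempty open set. The continuous function maximized in the definition of $v_+$ is then below $V/2$ at every $x$, and hence $v_+<V/2$. This completes the proof of Theorem 3.

**Noisy rotations.** Let $\psi_0$ be a smooth density on the circle $R/\mathbb Z$, supported in $S=[1/(8d),1/(4d)]$. For $0<a\le1/2$, put
$$\pi(\mathbf y)=\prod_{i=1}^d\{(1-a)\psi_0(y_i-y_{i-1})+a\}.$$
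The regression function is a smooth function of $y_{d-1}$ alone, and some convolution power of $\psi_0$ is bounded away from zero. Thus (A1)–(A3) hold with constants free of $a$. The conditional density is bounded, so $\sigma^{-2}$, $|s|$ and $1/V$ are also bounded uniformly in $a$.

Take any member of $\mathcal P(\eta)$, and suppose that $Y_0,Y_i\in A_J$ with $d<i\le2d$. A sum of $i$ elements of $S$ lies in $[1/8,1/2]$, so for large $n$ some increment falls outside $S$. That increment belongs to the window $(Y_0,\dots,Y_d)$ or to the window $(Y_{i-d},\dots,Y_i)$. Therefore
$$P(Y_0\in A_J,\ G_{J,0}\le2d)\le C(a+\eta)h.$$
Choose $\eta$ small given $a$. By (6), $E(\xi_{J,0}^2/G_{J,0})\le Bh\{V/(2d+1)+Ca\}$ for large $n$, with $C$ free of $a$. Proposition 2 now gives Theorem 2(ii).

## Appendix

The letter $C$ denotes constants that do not depend on $n$. We use the standard inequality $|\mathrm{Cov}(U,U')|\le4\alpha(k)\|U\|_\infty\|U'\|_\infty$ for variables separated by $k$ time units, see [14].

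### A.1. Preliminaries

The first lemma uses the random sign device of Rio [14, Chapter 1].

**Lemma A.1.** *Assume* (2). *Let $F_{j,t}=F_j(Y_{t-3d},\dots,Y_{t+2d})$ with $\sum_j|F_j|\le C$. Then*
$$\Big|\sum_j\mathrm{Cov}(F_{j,0},F_{j,k})\Big|\le Ce^{-\lambda_0k},\qquad\sum_j\mathrm{Var}\Big(\frac1n\sum_{t=1}^nF_{j,t}\Big)\le\frac Cn.$$

**Proof.** The sum of covariances is the average, over independent uniform signs $\theta_j$, of $\mathrm{Cov}(\sum\theta_jF_{j,0},\sum\theta_jF_{j,k})$. Both arguments are bounded by $C$, which gives the first bound. Summing over $k$ gives the second. □

**Lemma A.2.** *Assume* (2). *Let $\xi_t=F(\mathbf Z_t)$ be centered with $|F|\le C$, and let $b=\lceil\log^7n\rceil$. Suppose that $E(\xi_1+\dots+\xi_b)^2\le b\upsilon$, $E\xi_1^2\le C\upsilon$ and $\upsilon\ge n^{-1/4}$. Then for large $n$, uniformly in $1\le x\le\log n$,*
$$P\Big[\Big|\sum_{t=1}^n\xi_t\Big|>\{1+o(1)\}(2n\upsilon x)^{1/2}\Big]\le20e^{-x}.$$

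**Proof.** Cut the sample into alternating blocks of lengths $b$ and $\lceil\log^3n\rceil$. The $O(b)$ leftover terms are negligible. The variances of the long block sums add up to at most $n\upsilon$, and those of the short ones to at most $Cn\upsilon/\log n$.

Consider either family. Call its variance bound $\Sigma$, so that $\Sigma\ge n^{1/2}$. Let $S$ be its total, and let $S^*$ be the total of independent copies of its block sums. Put $p=2\lfloor x\rfloor$. Expanding the $p$th power and applying the covariance inequality to each monomial gives
$$|ES^p-ES^{*p}|\le4p(Cnb)^p\,\alpha(\lceil\log^3n\rceil-d)=o(1).$$
With $u=(p/\Sigma)^{1/2}$, independence yields
$$Ee^{\pm uS^*}\le\exp[u^2\Sigma\{1+O(ub)\}/2]=e^{p/2+o(1)}.$$
Since $|y|^p\le\{p/(eu)\}^pe^{u|y|}$, it follows that $ES^p\le3(p\Sigma/e)^{p/2}$. Markov's inequality gives $P\{|S|>(2\Sigma x)^{1/2}\}\le3e^{1-x}$. Add the bounds for the two families. □

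**Lemma A.3.** *If $F'$ is 1-Lipschitz on $[-R_0,R_0]$, then $|\int\varphi\{F-F(0)\}|\le B_1-B$. In particular $B_1\ge B$.*

**Proof.** This is the optimal recovery argument of [2]. Each function $1\pm\{F-F(0)\}$ extends to a compactly supported competitor $g$ in the convex problem defining $\varphi$. Optimality gives $\int\varphi g\ge B$. □

**Lemma A.4.** *Let $\pi'$ be continuous, balanced and between two fixed positive constants, with regression function $m^{(1)}$. Let $m^{(2)}$ be continuous, with $\Delta=\|m^{(2)}-m^{(1)}\|_\infty$ small enough. Then some density satisfying* (A1) *has regression function $m^{(2)}$ and is within $C\Delta$ of $\pi'/\int\pi'$ in the sup norm.*

**Proof.** Add $12(y-1/2)(m^{(2)}-m^{(1)})(\mathbf z)$ to the conditional density of $y$ given $\mathbf z$. The result is a positive conditional density with mean $m^{(2)}$. The $d$-step transition densities of the two chains are continuous, bounded above and below, and differ by $O(\Delta)$. By Doeblin's contraction, their invariant densities differ by $O(\Delta)$ in $L^1$. Applying the $d$-step kernels once more shows that these densities are continuous and positive, and differ by $O(\Delta)$ uniformly. Take the window density of the new chain. □

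### A.2. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We first bound the pilot error. Every additive linear spline $u$ has a coefficient vector $\mathbf a$ in the hat basis with $|\mathbf a|^2\le CN\|u\|_2^2$, where $\|\cdot\|_2$ is the Lebesgue norm. To see this, give all but one component Lebesgue mean zero, so that the components are orthogonal. By Lemma A.1, the empirical Gram matrix of the hat functions is within $O_p(n^{-1/2})=o_p(1/N)$ of its mean in Frobenius norm. Hence, with probability tending to one, the empirical norm $\|\cdot\|_n$ and $\|\cdot\|_2$ are equivalent on these splines.

Let $m^I$ be the componentwise linear interpolant of $\tilde m$, and put $u=\hat m-m^I$. The normal equations and Lemma A.1 give
$$\|u\|_n^2\le CN^{-2}\|u\|_n+|\mathbf a|\,O_p(n^{-1/2}),$$
so $\|u\|_2=O_p(n^{-2/5})$. The component $u_\gamma=\hat m_\gamma-m_\gamma^I$ has empirical mean $O_p(n^{-2/5})$, and $\|u_\gamma-\int u_\gamma\|_2\le\|u\|_2$. Norm equivalence then gives $\int u_\gamma=O_p(n^{-2/5})$. Consequently the pilot error $\Delta=\hat m_{-\gamma}-(\tilde m-\tilde m_\gamma)$ has the form
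$$\Delta(\mathbf X_t)=\sum_{\beta\ne\gamma}u_\beta(Y_{t-\beta})+O_p(n^{-2/5})$$
uniformly in $t$, where the $u_\beta$ are linear splines with $\|u_\beta\|_2=O_p(n^{-2/5})$.

By Lemma A.1, the relative frequencies of $(Y_{t-\gamma},Y_{t-\beta})$ in products of two knot intervals are all at most $CN^{-2}$, with probability tending to one. The maxima of $|u_\beta|$ over the knot intervals sum to at most $CN\|u_\beta\|_2$. Therefore
$$\max_i\frac1n\sum_t1(t_i\le Y_{t-\gamma}\le t_{i+1})|\Delta(\mathbf X_t)|=O_p(N^{-1}n^{-2/5}). \tag{A.1}$$

Let $\hat p_j$ and $S_j$ be the sample means of $\omega1_{\mathcal B_j}$ and $\omega1_{\mathcal B_j}\varepsilon$. Lemma A.1 gives
$$\sum_j(\hat p_j-p_j)^2+\sum_jS_j^2=O_p(1/n). \tag{A.2}$$
Since $p_j\asymp H\gg n^{-1/2}$, one has $\min_j\hat p_j\ge H/C$ with probability tending to one.

The response in step 2 equals $\tilde m_\gamma(Y_{t-\gamma})-\Delta(\mathbf X_t)+\varepsilon_t$. We treat these three terms in turn.

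- The oscillation of $\tilde m_\gamma$ is at most one, so $|\tilde m_\gamma'|\le1+L$. The first term thus contributes $\int D_J\tilde m_\gamma+O(H)$.
- The number of knot intervals meeting the support of $D_J$, multiplied by $\|D_J\|_\infty$, is $O(N)$. By (A.1), the second term contributes $O_p(n^{-2/5})$.
- The third term contributes $\sum_j(\int_{\mathcal B_j}D_J)S_j/\hat p_j$. By (A.2), replacing $\hat p_j$ with $p_j$ changes it by at most $CNH^{-1}\sum_j|S_j||\hat p_j-p_j|=O_p(N^3/n)=O_p(n^{-2/5})$.

Adding the three contributions gives the expansion. □

**Proof of Proposition 2.** Spread each score evenly over the time until the next return, by setting
$$\bar\xi_{J,t}=\sum_{i=0}^{2d}\frac{\xi_{J,t-i}}{G_{J,t-i}}1(i<G_{J,t-i}).$$
Then $E\bar\xi_{J,t}=E\xi_{J,t}=0$. Two terms of this sum can both be nonzero only if $A_J$ is visited at two times at most $d$ apart. The window density is bounded, so this has probability $O(h^2)$. By stationarity,
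$$E\bar\xi_{J,0}^2=E(\xi_{J,0}^2/G_{J,0})+O(h^2)\le\{v'B+o(1)\}h.$$
The sums of $\xi_{J,t}$ and $\bar\xi_{J,t}$ over $1\le t\le b$ differ by end terms with second moment $O(h)$.

Split the interior knots into $O(Nh)$ groups, within each of which the $A_J$ are disjoint. A group has at most $1/h$ members. Put $\Lambda=\log(1/h)$, take any $i$ members of one group, and let
$$T_i=\lceil(\Lambda-\log i)/\lambda_0+\Lambda^{1/2}\rceil.$$
Apply the Cauchy–Schwarz inequality across the residue classes of $t$ modulo $T_i$, and Lemma A.1 within each class. Summing over the $i$ chosen knots gives
$$\sum_JE\Big(\sum_{t=1}^b\bar\xi_{J,t}\Big)^2\le bT_i\Big(\sum_JE\bar\xi_{J,0}^2+Ce^{-\lambda_0T_i}\Big)\le i\,bT_i\{v'B+o(1)\}h,$$
because $e^{-\lambda_0T_i}=o(ih)$.

It follows that the $i$th largest value of $b^{-1}E(\sum_{t\le b}\xi_{J,t})^2$ in the group is at most $\upsilon_i=T_i\{v'B+o(1)\}h$. Apply Lemma A.2 to that knot with $x_i=\log i+\Lambda^{1/2}$. Over all knots, the failure probabilities add up to $O(Nh\Lambda e^{-\Lambda^{1/2}})=o(1)$. Moreover
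$$\lambda_0T_ix_i\le(\lambda_0T_i+x_i)^2/4=\{1+o(1)\}\Lambda^2/4,\qquad\Lambda=\{1+o(1)\}(\log n)/5.$$
Thus, with probability tending to one,
$$\max_J\Big|\sum_t\xi_{J,t}\Big|\le\{1+o(1)\}\Big(\frac{nhBv'\log^2n}{50\lambda_0}\Big)^{1/2}=\{1+o(1)\}(v'/v)^{1/2}nLh^3B.$$
By Lemma A.3, the bias at an interior knot is at most $Lh^2(1-B/B_1)$. Proposition 1 then bounds the error at all interior knots by
$$w_n(v)\Big[1-\frac B{B_1}\{1-(v'/v)^{1/2}\}+o_p(1)\Big].$$

There are $O(\log^{2/5}n)$ other knots. Their kernels reproduce linear functions, so their bias is $O(N^{-2})$. The lag $k$ covariance of $N^{-1}\bar D_J\tilde s$ is at most $C\min(N^{-1},e^{-\lambda_0k})$ in absolute value. Each stochastic term therefore has variance $O(N\log n/n)$, and their maximum is $O_p(n^{-2/5}\log^{7/10}n)=o_p\{w_n(v)\}$. Interpolation between knots adds $O(N^{-2})=o\{w_n(v)\}$. □

### A.3. Proof of Proposition 3

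Choose $\zeta\in(0,1)$, $\lambda_1\in(\lambda_0,\lambda)$, $v_1>v$, and a compactly supported $\psi\in C^{(2)}$ with $\psi(0)=1$ and $|\psi''|\le1$, such that
$$\frac{v_1\lambda_1\int\psi^2}{\zeta v\lambda_0B}(1-\delta)\le1-\frac\delta2. \tag{A.3}$$
A suitable $\psi$ is obtained by mollifying and rescaling $\varphi$. Put $\kappa_0=(e^{-\lambda_0}-e^{-\lambda_1})/K_0$. Then fix $\pi^\circ$, with its cycle system $(\nu,\tau)$, so that
$$\|\pi^\circ-\pi\|_\infty\le\eta/2,\qquad\sup_{\mathbf z}\|P_{\pi^\circ}(\mathbf z,\cdot)-P_\pi(\mathbf z,\cdot)\|\le\kappa_0/2.$$
Set
$$\mu=\frac{n^{-1/10}}{\log n},\qquad A=[x_0,x_0+\mu],\qquad T=\Big\lfloor\frac{\log n}{10\lambda_1}\Big\rfloor,\qquad\ell_p=\lfloor T/p\rfloor.$$
Write $w=w_n(v_1)$ and $h_1=(w/L)^{1/2}$. Place in $A$ bumps $g_J(x)=w\psi\{(x-x_J)/h_1\}$, $1\le J\le M$, with disjoint supports, where $M\asymp\mu/h_1=n^{1/10+o(1)}$. For $\theta\in\{-1,1\}^M$, let $g=\sum_J\theta_Jg_J$. Note that
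$$\Delta_n=\mu w+w^2=o(n^{-1/2}).$$
All bounds below are uniform in $\theta$.

**Step 1: the window density.** The function
$$\pi'=\pi^\circ+\Phi\{g(c_0)\tau\nu\}=\pi^\circ+\sum_{j=0}^dg(y_j)M_j(\tau\nu)+O(\mu w)$$
is continuous and balanced, with mass $1+O(\mu w)$. By (8),
$$\int e^\circ\pi'dy_d=g(y_{d-\gamma})f^\circ+O(\mu w),\qquad\int\pi'dy_d=f^\circ+O(w).$$
Its regression function is thus $m^\circ+g(y_{d-\gamma})+O(\Delta_n)$. Lemma A.4 provides a density $\pi_\theta=\pi'+O(\Delta_n)$ whose regression function is exactly $m^\circ+g(y_{d-\gamma})$.

For large $n$, $m_\gamma^\circ$ is linear on $A$. Hence $\pi_\theta$ satisfies (A1), (A2) and $\|\pi_\theta-\pi\|_\infty\le\eta$. Since $\|\pi_\theta-\pi^\circ\|_1=O(\Delta_n)$, its centered $\gamma$th component is
$$m_\gamma^\circ+g+O(\Delta_n). \tag{A.4}$$

**Step 2: the series.** For large $n$ the cycle weight
$$\nu_\theta(\mathbf c)=\{\zeta1_A(c_0)+g(c_0)\tau(\mathbf c)\}\,\nu(\mathbf c)\prod_{i=1}^{p-1}1(c_i\notin A)$$
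is nonnegative. Define the balanced remainder $\rho_\theta=\pi_\theta-\Phi\nu_\theta$. Let $\nu_0$ and $\rho_0=\pi^\circ-\Phi\nu_0$ correspond to $g=0$.

Let $E_1$ be the set of windows with exactly one coordinate in $A$, and $E_2$ the set with at least two. Integrating out a letter confined to $A$ produces a factor $O(\mu)$. Together with (7), this gives
$$\rho_0=\pi^\circ(1-\zeta1_{E_1})+O(\mu),\qquad|\rho_\theta-\rho_0|\le C(\Delta_n+w1_{E_2}). \tag{A.5}$$
In particular, these remainders lie between fixed positive constants. Since $E_2$ has measure $O(\mu^2)$,
$$\|\rho_\theta-\rho_0\|_2=O(\Delta_n). \tag{A.6}$$

Put $\bar\rho_\theta(\mathbf z)=\int\rho_\theta(\mathbf z,y)dy$. The series is generated in rounds. A round starting from the last $d$ values $\mathbf z$ proceeds as follows.

1. Draw a Poisson process of cycles whose last $d$ letters are $\mathbf z$, with intensity $\nu_\theta(\mathbf c)/\{\ell_p\bar\rho_\theta(\mathbf z)\}$ in the remaining letters.
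2. Output these cycles in random order, repeating a cycle of period $p$ exactly $\ell_p$ times. After each cycle the last $d$ values are again $\mathbf z$.
3. Output one more value, drawn from $\rho_\theta(\mathbf z,\cdot)/\bar\rho_\theta(\mathbf z)$.

This defines a Markov kernel $P$ on pairs $(\mathbf z,\mathbf q)$, where $\mathbf q$ is the queue of letters left in the current round.

Since $\rho_\theta$ is balanced, $\bar\rho_\theta$ is invariant for the chain observed at the starts of rounds. The expected occupation measure of one round started from $\bar\rho_\theta$ is therefore an invariant measure $\Pi$ for $P$. A cycle repeated $\ell_p$ times produces each of its $p$ windows $\ell_p$ times. Hence the window measure under $\Pi$ has density $\Phi\nu_\theta+\rho_\theta=\pi_\theta$. In particular $\Pi$ is a probability measure. Let $P_\theta$ be the law of the resulting stationary series.

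**Step 3: mixing.** Let $U+1$ be the length of a round. The Poisson intensity has mass $O(\mu)$, and each repeated cycle lasts at most $T$ steps. Uniformly in $\mathbf z$, it follows that
$$P(U>0)=O(\mu),\qquad Ee^{\lambda_1U}\le\exp(C\mu e^{\lambda_1T})=1+o(1). \tag{A.7}$$
Let $W(\mathbf z,\mathbf q)=e^{\lambda_1|\mathbf q|}$, and put $\|\xi\|_W=\int Wd|\xi|$ for signed measures $\xi$. Summing $W$ over a round and using (A.7) gives $\int Wd\Pi\to1$.

Let $P_*$ agree with $P$ when the queue is nonempty, and make one $P_\pi$ move when it is empty. Then every $\xi$ of total mass zero satisfies
$$\|\xi P_*^k\|_W\le K_0e^{-\lambda_1k}\|\xi\|_W. \tag{A.8}$$
To see this, start from a state with queue length $i$, and compare its law after $k$ steps with $f$ placed on the empty queue. If $i\le k$, the distance is at most $K_0e^{-\lambda_1(k-i)}$ by (A3). If $i>k$, it is at most $2e^{\lambda_1(i-k)}$, and $K_0\ge2$. Integration against $\xi$ gives (A.8).

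For fixed $\mathbf z$, the factor $1-\zeta1_{E_1}(\mathbf z,y)$ is constant over $y\notin A$. By (A.5), the density of the final value of a round converges in $L^1$ to the conditional density under $\pi^\circ$, uniformly in $\mathbf z$. With (A.7), this gives $\|\xi(P-P_*)\|_W\le\kappa_0\|\xi\|_W$ for large $n$.

Let $a_k$ be the norm of $P^k$ on measures of total mass zero. From $P^k=P_*^k+\sum_{j<k}P^j(P-P_*)P_*^{k-1-j}$ one obtains
$$a_k\le K_0e^{-\lambda_1k}+K_0\kappa_0\sum_{j<k}a_je^{-\lambda_1(k-1-j)}.$$
By induction, $a_k\le K_0(e^{-\lambda_1}+K_0\kappa_0)^k=K_0e^{-\lambda_0k}$. The Markov property now yields
$$\alpha(k)\le\frac14\int\|P^k(s,\cdot)-\Pi\|\,\Pi(ds)\le\frac{a_k}2\int Wd\Pi\le K_0e^{-\lambda_0k}.$$
Thus $P_\theta\in\mathcal P(\eta)$ for large $n$.

**Step 4: a more informative experiment.** The queue is empty at time zero with probability $\int\rho_\theta=1-O(\mu)$. On that event, the sample can be generated, without knowing $\theta$, from the starting states $\mathbf z_0,\dots,\mathbf z_n$ of successive rounds and the Poisson processes of the first $n$ rounds. Reveal all of these.

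In their joint law, replace $\rho_\theta$ and $\bar\rho_\theta$ by $\rho_0$ and $\bar\rho_0$, keeping $\nu_\theta$. These functions are bounded above and below. By the chain rule and (A.6), the Kullback–Leibler divergence caused by the replacement is at most $Cn\|\rho_\theta-\rho_0\|_2^2=o(1)$. It therefore suffices to treat the modified experiment.

There the law of the path $(\mathbf z_i)$ does not depend on $\theta$. Given the path, the Poisson points with $c_0$ in the supports of different bumps are independent. Those of bump $J$ have intensity $(1+\theta_Ju_J)\Xi$, where $u_J=g_J(c_0)\tau/\zeta$ and $\Xi$ is the intensity for $g=0$. The other points carry no information on $\theta$.

Let $S_J=\int u_J^2d\Xi$. The path is stationary with marginal density $\bar\rho_0/\int\rho_0$. Hence, by (3) and (A.3),
$$ES_J\le\{1+o(1)\}\frac{n\mathcal J(x_0)L^2h_1^5\int\psi^2}{\zeta T}\le\{1-\delta/2+o(1)\}\frac{\log n}5.$$
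Moreover, $S_J$ is a sum of $n$ functions of the $\mathbf z_i$, each of size $O(\log n/n)$. The path satisfies Doeblin's condition uniformly in $n$, so $\mathrm{Var}\,S_J=O(\log^2n/n)$. Put $\delta'=\delta/4$. Since $2\log M=\{1+o(1)\}(\log n)/5$, Chebyshev's inequality shows that, with probability tending to one,
$$\max_JS_J\le\bar S=2(1-\delta')\log M. \tag{A.9}$$

**Step 5: the signs cannot all be recovered.** Give $\theta$ the uniform prior, and fix a path satisfying (A.9). For bump $J$, let $\mathcal L_\pm$ be the likelihood ratios of the two signs with respect to the Poisson process of intensity $\Xi$. Since $\|u_J\|_\infty\to0$,
$$\min(\mathcal L_+,\mathcal L_-)\ge\exp\Big[-\Big|\sum u_J-\int u_Jd\Xi\Big|-\Big\{\frac12+o(1)\Big\}\sum u_J^2\Big],$$
where the sums run over the Poisson points.

Under $\Xi$, the centered sum has variance $S_J$, and $\sum u_J^2$ has mean $S_J$. By the inequalities of Chebyshev and Markov, the event
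$$\Big|\sum u_J-\int u_Jd\Xi\Big|\le\log^{2/3}n,\qquad\sum u_J^2\le(1+\delta')\bar S$$
has probability at least $\delta'/(1+\delta')-o(1)$. The Bayes error for $\theta_J$ therefore satisfies
$$\tfrac12E_\Xi\min(\mathcal L_+,\mathcal L_-)\ge M^{-1+\delta'^2+o(1)}.$$
Given the path, both the prior and the likelihood factor over $J$. The largest probability of recovering all the signs is thus at most
$$\big\{1-M^{-1+\delta'^2+o(1)}\big\}^M\to0.$$

Finally, suppose that an estimator $\check m$ is within $w_n(v)$ of the true component. By (A.4) and $v_1>v$, for large $n$ the sign of $\check m(x_J)-m_\gamma^\circ(x_J)$ equals $\theta_J$ for every $J$. The probability of this event, averaged over $\theta$, tends to zero. Hence so does the infimum (4). □

## References

[1] X. Chen, T.M. Christensen, Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions, J. Econometrics 188 (2015) 447–465.

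[2] D.L. Donoho, Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, Probab. Theory Related Fields 99 (1994) 145–170.

[3] P. Doukhan, P. Massart, E. Rio, The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincaré Probab. Statist. 30 (1994) 63–82.

[4] A.T. Fuller, Relay control systems optimized for various performance criteria, in: Automatic and Remote Control, Proc. First IFAC Congress, vol. 1, Butterworths, London, 1961, pp. 510–519.

[5] S. Gaïffas, Sharp estimation in sup norm with random design, Statist. Probab. Lett. 77 (2007) 782–794.

[6] K. Gregory, E. Mammen, M. Wahl, Statistical inference in sparse high-dimensional additive models, Ann. Statist. 49 (2021) 1514–1536.

[7] B.E. Hansen, Uniform convergence rates for kernel estimation with dependent data, Econometric Theory 24 (2008) 726–748.

[8] J. Horowitz, J. Klemelä, E. Mammen, Optimal estimation in additive regression models, Bernoulli 12 (2006) 271–298.

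[9] S.L. Kalpazidou, Cycle Representations of Markov Processes, second ed., Springer, New York, 2006.

[10] D. Kim, C. Choi, Simultaneous inference for additive regression, arXiv:2610.41442, 2026.

[11] A.P. Korostelev, An asymptotically minimax regression estimator in the uniform norm up to exact constant, Theory Probab. Appl. 38 (1993) 737–743.

[12] S.L. Leonov, On the solution of an optimal recovery problem and its applications in nonparametric regression, Math. Methods Statist. 6 (1997) 476–490.

[13] O.B. Linton, Efficient estimation of additive nonparametric regression models, Biometrika 84 (1997) 469–473.

[14] E. Rio, Asymptotic Theory of Weakly Dependent Random Processes, Springer, Berlin, 2017.

[15] Q. Song, L. Yang, Oracally efficient spline smoothing of nonlinear additive autoregression models with simultaneous confidence band, J. Multivariate Anal. 101 (2010) 2008–2025.

[16] G. Viennet, Inequalities for absolutely regular sequences: application to density estimation, Probab. Theory Related Fields 107 (1997) 467–492.

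[17] L. Wang, L. Yang, Spline-backfitted kernel smoothing of nonlinear additive autoregression model, Ann. Statist. 35 (2007) 2474–2503.
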